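# A SHORT PROOF OF THE EIGENVALUE BOUNDS FOR UNREDUCED INTERIOR-POINT MATRICES IN CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greif, Moulding and Orban used energy estimates to bound the eigenvalues of the unreduced 3×3 block matrix of primal-dual interior-point methods for convex quadratic programming. We derive their interval for the positive eigenvalues and their lower bound on the negative eigenvalues from one inequality, which compares the symmetrized matrix with matrices of order three, one for each complementary pair. The proof eliminates no unknowns and solves no polynomial inequalities. It covers the regularized and unregularized matrices at once, both during the iterations and in the limit. We also show that an auxiliary upper bound on the negative eigenvalues in their report fails when some bound constraint is active and the multipliers are small. The same inequality supplies a replacement. This yields their condition number estimate for the regularized matrix along bounded iterates that stay uniformly strictly complementary.

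**Keywords.** primal-dual interior-point methods, convex quadratic optimization, eigenvalue bounds, min-max principle, inertia, regularization

## 1. Introduction.

Let $H\in\mathbb R^{n\times n}$ be symmetric and positive semidefinite, and let $J\in\mathbb R^{m\times n}$ with $1\le m\le n$. A primal-dual interior-point method for the quadratic program

$$
\underset{x}{\text{minimize}}\;\; c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx=b,\quad x\ge0 \tag{1.1}
$$

computes its steps from linear systems with the matrix

$$
K:=\begin{bmatrix}H+\rho I&J^T&-I\\ J&-\delta I&0\\ -Z&0&-X\end{bmatrix}. \tag{1.2}
$$

Here $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, the vector $z$ holds the multipliers of the bounds, and $\rho,\delta\ge0$ are regularization parameters.

The main result of Greif, Moulding and Orban (2012), henceforth GMO, places the positive eigenvalues of $K$ in an explicit interval $[\xi,\eta]$ and bounds the negative ones below by an explicit number $\zeta$. It consists of their Theorems 4.7 and 4.10, and of Theorems 3.8 and 3.9 when $\rho=\delta=0$. All statement numbers refer to the 2012 report.

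We prove this result with the same constants and under weaker hypotheses. The idea is to replace the second block $v$ of a vector by $J^Tv/\|J\|$. All three blocks then have length $n$, and once $H$ is replaced by one of its extreme eigenvalues, the quadratic form splits into $n$ forms in three variables and a scalar remainder. The bounds of GMO are eigenvalues of small matrices that can be read off from these forms.

Section 2 contains notation and a discussion of earlier work. In §3 we treat nonsingularity and inertia and then prove the main result, Theorem 3.4. Its proof uses only Lemma 3.3 and the min-max principle. In §4 we correct Lemma 4.9 of GMO and prove the condition number estimate that was based on it. We conclude in §5.

## 2. Background and Preliminaries.

### 2.1. The Symmetrized Matrix.

The following assumption is in force throughout. It includes both interior iterates and their limits, and it places no condition on the rank of $J$.

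**Assumption 2.1.** *The matrix $H$ is symmetric and positive semidefinite, $\rho,\delta\ge0$, and $x,z\ge0$.*

The regularization in (1.2) is that of Friedlander and Orban (2012). We use the symmetrization attributed to Saunders by Forsgren (2002). With $A:=H+\rho I$ and $D:=\operatorname{diag}(I,I,-Z^{1/2})$,

$$
KD=D\hat K,\qquad\text{where}\quad \hat K:=\begin{bmatrix}A&J^T&Z^{1/2}\\ J&-\delta I&0\\ Z^{1/2}&0&-X\end{bmatrix}. \tag{2.1}
$$

Thus $K$ and $\hat K$ have the same characteristic polynomial when $z>0$, and by continuity also when $z\ge0$. Our $\hat K$ differs from that of GMO only by a change of sign of the last block row and column.

### 2.2. Related Work.

GMO follow the method of Rusten and Winther (1992). They eliminate blocks of an eigenvector, show that the remaining block is nonzero, clear the denominators $\theta+\delta$ and $\theta+x_j$ according to their signs, and locate the roots of the resulting quadratics and cubics. This is done once without regularization and once with it. The inertia comes from two separate constructions of block congruences. Morini, Simoncini and Tani (2016) complete that analysis with further spectral estimates, which we do not claim to improve. Armand and Benoist (2013) prove uniform boundedness of the inverse of the regularized Jacobian under suitable assumptions.

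The closest argument to ours is that of Bradley and Greif (2021, Theorem 1). They bound the quadratic form of a block tridiagonal matrix by a form in the norms of the three blocks, so that their cubics arise as characteristic polynomials. We take from them the use of a comparison matrix of order three. Bounds in terms of the extreme eigenvalues and singular values of the blocks are also known for the arrow structure of (2.1); see Bradley and Greif (2026) and Bergamaschi and Bergamaschi (2026).

Passing to block norms gives $\eta$ as quickly as our argument does. However, it forgets which $x_j$ is paired with which $z_j$, and both $\xi$ and $\zeta$ depend on this pairing. It therefore gives a weaker theorem; see Remark 2. Our comparison keeps the pairing.

Other ingredients are classical. The splitting of $\|v\|^2$ in Lemma 3.3 is the one used to dilate a contraction (Halmos, 1950). Reversing the sign of one block to cancel cross terms is standard for saddle-point matrices (Benzi, Golub and Liesen, 2005). Part (b) of Theorem 3.4 is the usual spectral gap of a quasi-definite matrix; see Veselić and Veselić (2014).

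### 2.3. Notation and Further Definitions.

Norms are Euclidean. We write $\lambda_1$ and $\lambda_n$ for the largest and smallest eigenvalues of $H$, and set

$$
\alpha:=\lambda_n+\rho,\qquad \beta:=\lambda_1+\rho,\qquad \sigma:=\|J\|,\qquad \mathcal A:=\{j\mid x_j=0\}.
$$

The extreme entries of $x$ and $z$ carry the subscripts min and max. The matrix $I_{\mathcal A}$ consists of the columns of the identity indexed by $\mathcal A$. The eigenvalues of $\hat K$ are $\theta_1\ge\dots\ge\theta_{2n+m}$.

For scalars $h,s,t\ge0$, let

$$
T(h,s,t):=\begin{bmatrix}h&\sigma&\sqrt t\\ \sigma&-\delta&0\\ \sqrt t&0&-s\end{bmatrix},\qquad L_j:=T(\alpha,x_j,z_j),\qquad U_j:=T(\beta,x_j,z_j).
$$

The characteristic polynomial of $T(h,s,t)$ is

$$
\theta^3+(s+\delta-h)\theta^2+(\delta s-\delta h-sh-\sigma^2-t)\theta-(\delta sh+\sigma^2s+t\delta). \tag{2.2}
$$

**Definition 2.1 (The constants of GMO).** *For $j=1,\dots,n$:*

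- *$\eta$ is the largest eigenvalue of $T(\beta,0,z_{\max})$;*
- *$\zeta_j$ is the smallest eigenvalue of $L_j$;*
- *$\zeta_0:=\frac12\big(\alpha-\delta-\sqrt{(\alpha+\delta)^2+4\sigma^2}\big)$ is the smallest eigenvalue of the leading $2\times2$ block of every $L_j$;*
- *$\xi_j:=\frac12\big(\alpha-x_j+\sqrt{(\alpha+x_j)^2+4z_j}\big)$ is the largest eigenvalue of the matrix $B_j$ obtained by deleting the second row and column of $L_j$.*

*We set $\xi:=\min_j\xi_j$, so that $\xi\ge\alpha$.*

By (2.2), $\eta$ is the largest root of the cubic in Theorem 4.7 of GMO, and $\zeta_j$ is the smallest root of the cubic in their Theorem 4.10.

The only result we quote is the min-max principle, in the following form.

**Lemma 2.2** (Horn and Johnson (2013), §4.2). *Let $S$ be real and symmetric. If $p^TSp\ge t\|p\|^2$ on a subspace of dimension $k$, then at least $k$ eigenvalues of $S$, counted with multiplicity, are $\ge t$. The same holds with both inequalities reversed.*

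In particular, each diagonal entry lies between the extreme eigenvalues, so

$$
\zeta_0\le-\delta\le\eta. \tag{2.3}
$$

## 3. Analysis of the 3×3 Block System.

We work with the quadratic form of $\hat K$. For $p=(u,v,w)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^n$, it is

$$
p^T\hat Kp=u^TAu+2u^TJ^Tv-\delta\|v\|^2+\sum_{j=1}^n\big(2\sqrt{z_j}\,u_jw_j-x_jw_j^2\big). \tag{3.1}
$$

### 3.1. Nonsingularity and Inertia.

**Proposition 3.1.** *Under Assumption 2.1, $\hat K$ is nonsingular if and only if the following all hold:*

1. $\operatorname{Null}(A)\cap\operatorname{Null}(J)\cap\operatorname{Null}(Z)=\{0\}$;
2. *$z_j>0$ for all $j\in\mathcal A$;*
3. *$\delta>0$, or $\begin{bmatrix}J^T&I_{\mathcal A}\end{bmatrix}$ has full column rank.*

*Proof.* We have $(u,-v,-w)^T\hat Kp=u^TAu+\delta\|v\|^2+w^TXw$, a sum of nonnegative terms. Hence $\hat Kp=0$ is equivalent to the two independent systems

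$$
Au=0,\;\; Ju=0,\;\; Zu=0\qquad\text{and}\qquad \delta v=0,\;\; Xw=0,\;\; J^Tv+Z^{1/2}w=0 .
$$

Condition 1 says that the first has only the zero solution. If condition 2 fails at $j$, then $v=0$ and the $j$th coordinate vector $w$ solve the second. If condition 2 holds, $Z^{1/2}$ is a bijection of $\operatorname{Null}(X)=\operatorname{Range}(I_{\mathcal A})$, and the second system has only the zero solution exactly under condition 3. □

**Corollary 3.2.** *Under Assumption 2.1, if $\hat K$ is nonsingular, it has $n$ positive and $n+m$ negative eigenvalues.*

*Proof.* The form (3.1) is nonnegative where $v=0$ and $w=0$, and nonpositive where $u=0$. Apply Lemma 2.2. □

These statements contain Theorems 3.4, 3.5, 3.7 and 4.4–4.6 of GMO. The sign $\ne$ in the statement of their Theorem 4.5 is a misprint for $=$.

### 3.2. Eigenvalue Bounds.

We first separate the indices.

**Lemma 3.3.** *Let Assumption 2.1 hold. Given $p=(u,v,w)$, set*

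$$
\tilde v:=J^Tv/\sigma,\qquad p_j:=(u_j,\tilde v_j,w_j)\in\mathbb R^3,\qquad r:=\|v\|^2-\|\tilde v\|^2,
$$

*with $\tilde v:=0$ if $J=0$. Then $r\ge0$, $\|p\|^2=\sum_j\|p_j\|^2+r$, and*

$$
\sum_{j=1}^n p_j^TL_jp_j-\delta r\;\le\;p^T\hat Kp\;\le\;\sum_{j=1}^n p_j^TU_jp_j-\delta r. \tag{3.2}
$$

*Proof.* We have $r\ge0$ because $\|J^T\|=\sigma$, and the formula for $\|p\|^2$ restates the definition of $r$. In (3.1), substitute $J^Tv=\sigma\tilde v$ and $\|v\|^2=\|\tilde v\|^2+r$, and use $\alpha\|u\|^2\le u^TAu\le\beta\|u\|^2$. □

Thus a Rayleigh quotient of $\hat K$ is at least a weighted average of $-\delta$ and Rayleigh quotients of the $L_j$, and at most the corresponding average for the $U_j$.

**Theorem 3.4.** *Under Assumption 2.1, the eigenvalues of $\hat K$, which are also those of $K$, satisfy:*

*(a) $\xi\le\theta_n$ and $\theta_1\le\eta$;*

*(b) $\theta_{n+1}\le-\min(\delta,x_{\min})$;*

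*(c) for every eigenvalue $\theta$,*

$$
\theta\ge\zeta(\theta):=\min\big(\{\zeta_0\}\cup\{\zeta_j\mid 1\le j\le n,\ \theta+x_j\le0\}\big).
$$

*In particular, by (a) and (b), every positive eigenvalue lies in $[\xi,\eta]$.*

*Proof.* *Upper bound on the positive eigenvalues.* With absolute values taken entrywise,

$$
p_j^TU_jp_j\le|p_j|^T\,T(\beta,0,z_{\max})\,|p_j|\le\eta\|p_j\|^2. \tag{3.3}
$$

By (2.3) and (3.2), $p^T\hat Kp\le\eta\|p\|^2$ for all $p$. Hence $\theta_1\le\eta$.

*Lower bound on the positive eigenvalues.* Let $v=0$, and let each $(u_j,w_j)$ range over the multiples of a fixed eigenvector of $B_j$ for $\xi_j$. On this subspace of dimension $n$, (3.2) gives $p^T\hat Kp\ge\sum_j\xi_j\|p_j\|^2\ge\xi\|p\|^2$. Hence $\theta_n\ge\xi$.

*Upper bound on the negative eigenvalues.* On the subspace $u=0$, of dimension $n+m$, the form (3.1) is at most $-\min(\delta,x_{\min})\|p\|^2$. This gives (b).

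*Lower bound on the negative eigenvalues.* Let $\mathcal N:=\{j\mid\theta+x_j>0\}$. Write an eigenvector for $\theta$ as $p+q$, where $q$ holds its entries $w_j$ with $j\in\mathcal N$ and $p$ holds all the others. For $j\in\mathcal N$ the last entry of $p_j$ is zero, so $p_j^TL_jp_j\ge\zeta_0\|p_j\|^2$. For the other indices we use $p_j^TL_jp_j\ge\zeta_j\|p_j\|^2$. By (2.3) and (3.2), $p^T\hat Kp\ge\zeta(\theta)\|p\|^2$. Since cross terms cancel by symmetry,

$$
0=(p-q)^T(\hat K-\theta I)(p+q)\ \ge\ \big(\zeta(\theta)-\theta\big)\|p\|^2+\sum_{j\in\mathcal N}(\theta+x_j)w_j^2 .
$$

If $\theta<\zeta(\theta)$, this forces $p=q=0$, which is impossible. □

**Remark 1.** The interval $[\xi,\eta]$ is that of Theorem 4.7 of GMO. Since $\xi\ge\lambda_n+\rho$, their bound at complementary points is included. Part (c) gives their Theorem 4.10: they assume that $\theta I+X$ is nonsingular, and then our index set equals their set $\{j\mid\theta+x_j<0\}$. Setting $\rho=\delta=0$ gives their Theorems 3.8 and 3.9, because (2.2) then yields

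$$
\eta=\tfrac12\Big(\lambda_1+\sqrt{\lambda_1^2+4(\sigma^2+z_{\max})}\Big).
$$

When $x_{\min}>\delta$, part (b) is the bound $-\delta$ of their Lemma 4.8.

**Remark 2.** An argument based on block norms replaces (c) by the smallest eigenvalue of $T(\alpha,x_{\max},z_{\max})$. Take $\alpha=\delta=0$, $\sigma=1$, $x=(2,0)$ and $z=(0,3)$. Then $\zeta_0=-1$ and $\zeta_1=\zeta_2=-2$, so all eigenvalues are at least $-2$. The bound from block norms is the smallest root of $\theta^3+2\theta^2-4\theta-2$, which is below $-3$.

## 4. The Negative Eigenvalues Nearest Zero.

This section is not needed for Theorem 3.4. It deals with the remaining assertions of Lemmas 4.8 and 4.9 of GMO and with the condition number.

### 4.1. The Value $-\delta$.

Both lemmas state when $-\delta$ is an eigenvalue. One computation, essentially theirs, covers both statements.

**Lemma 4.1.** *Let Assumption 2.1 hold with $\delta>0$. Suppose that each $j$ satisfies either $x_j>\delta$, or $x_j=0$ and $z_j<\delta^2$. Then $-\delta$ is an eigenvalue of $\hat K$ if and only if $J$ is rank deficient.*

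*Proof.* If $\hat Kp=-\delta p$, the last two block rows give $Ju=0$ and $w_j=\sqrt{z_j}\,u_j/(x_j-\delta)$. The first block row, multiplied by $u^T$, becomes

$$
u^TAu+\sum_j\Big(\delta+\frac{z_j}{x_j-\delta}\Big)u_j^2=0 .
$$

The coefficients in the sum are positive, so $u=w=0$, and then $J^Tv=0$. Conversely, every such $p$ satisfies $\hat Kp=-\delta p$. □

Lemma 4.9 of GMO also asserts that $\theta_{n+1}\le-\delta$ at a strictly complementary point, provided that $\rho,\delta>0$, the nonzero $x_j$ exceed $\delta$, and $z_{\max}$ is sufficiently small. This is false when a bound is active.

**Proposition 4.2.** *Let Assumption 2.1 hold with $\rho,\delta>0$. Suppose that $\mathcal A\ne\varnothing$ and $z_j>0$ for all $j\in\mathcal A$. Then*

$$
-\sqrt{z_{\max}}\le\theta_{n+1}<0 .
$$

*In particular, $\hat K$ has an eigenvalue in $(-\delta,0)$ whenever $z_{\max}<\delta^2$.*

*Proof.* Proposition 3.1 and Corollary 3.2 give $\theta_{n+1}<0$. The subspace defined by $v=0$ and $Xw=0$ has dimension at least $n+1$. On it, $p^T\hat Kp\ge2u^TZ^{1/2}w\ge-\sqrt{z_{\max}}\,\|p\|^2$. Apply Lemma 2.2. □

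The proof in GMO takes "sufficiently small" to mean $\sqrt{z_{\max}}<\epsilon$, where $\epsilon\le|\theta_{n+1}|$. By Proposition 4.2, this can hold only if $\mathcal A=\varnothing$. In that case their assertion is true and follows from Theorem 3.4(b).

### 4.2. A Replacement Bound and the Condition Number.

Lemma 3.3 gives a bound that needs no scaling assumption. It also holds in the "gray zone" of GMO, where some $x_j$ lie between $0$ and $\delta$.

**Theorem 4.3.** *Let Assumption 2.1 hold with $\delta>0$, and set*

$$
M:=\max(\eta,-\zeta_0,-\zeta_1,\dots,-\zeta_n),\qquad \gamma:=\min_j\,\max\Big(\frac{x_j}{M},\frac{z_j}{M^2}\Big).
$$

*Then $\theta_{n+1}\le-\gamma\delta$.*

*Proof.* The eigenvalues of $U_j$ are at most $\eta$ by (3.3), which holds for any vector in $\mathbb R^3$. They are at least $\zeta_j$ because $U_j-L_j$ is positive semidefinite. Thus $\|U_j\|\le M$. In particular $\delta$, $x_j$ and $\sqrt{z_j}$ are at most $M$, and $\gamma\le1$.

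Let $\tau_j$ be the middle eigenvalue of $U_j$. Lemma 2.2, applied to the last two coordinates, gives $-\tau_j\ge\min(\delta,x_j)\ge\delta x_j/M$. Moreover,

$$
M^2|\tau_j|\ge\det U_j=(\beta\delta+\sigma^2)x_j+\delta z_j\ge\delta z_j .
$$

Hence $\tau_j\le-\gamma\delta$ for every $j$.

Now require each $p_j$ to be orthogonal to a fixed eigenvector of $U_j$ for its largest eigenvalue. These are $n$ linear conditions on $p$, so they define a subspace of dimension at least $n+m$. On it, (3.2) gives

$$
p^T\hat Kp\le\sum_j\tau_j\|p_j\|^2-\delta r\le-\gamma\delta\|p\|^2 .
$$

Apply Lemma 2.2. □

We write $\kappa(S):=\|S\|\,\|S^{-1}\|$.

**Corollary 4.4.** *Let Assumption 2.1 hold with $\lambda_n+\rho>0$, $\delta>0$ and $x+z>0$. Then*

$$
\kappa(\hat K)\le\frac{M}{\min(\lambda_n+\rho,\ \gamma\delta)} .
$$

*Suppose in addition that $H$ and $J$ are fixed, that $\rho,\delta,x,z$ remain bounded, and that all $x_j+z_j$ remain bounded away from zero. Then $\kappa(\hat K)$ and $\kappa(K)$ are both $O\big(1/\min(\lambda_n+\rho,\delta)\big)$.*

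*Proof.* By Theorems 3.4 and 4.3, the spectrum lies in $[-M,-\gamma\delta]\cup[\alpha,M]$. Under the additional hypotheses, $M$ and $1/\gamma$ are bounded. This proves the claims about $\hat K$.

For $K$, take a unit vector $f$ with last block $f_3$, and set $d:=-(X+Z)^{-1}f_3$. The vector $g:=f-K(d,0,d)$ has norm $O(1)$ and last block zero, so $Dg=g$. By (2.1),

$$
K^{-1}f=(d,0,d)+D\hat K^{-1}g .
$$

Thus $\|K^{-1}\|=O(1+\|\hat K^{-1}\|)=O(1/\min(\alpha,\delta))$, while $\|K\|=O(1)$. □

The hypotheses on $x$ and $z$ hold in the setting of Example 2.1 of GMO, so this is the estimate with which they close their §4.

## 5. Concluding Remarks.

The eigenvalue bounds of GMO follow from the comparison (3.2) and the min-max principle. Because the proof of Theorem 3.4 never divides by $\theta+\delta$ or $\theta+x_j$, zero regularization, rank deficiency and complementary limits need no separate treatment. The only bound of theirs for the 3×3 block matrix that we do not recover is the one refuted in Proposition 4.2. Theorem 4.3 takes its place and preserves their conclusion about conditioning.

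When $\delta=0$, our upper bounds on the negative eigenvalues reduce to zero, as does that of GMO. For further estimates we refer to Morini, Simoncini and Tani (2016).
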